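\documentclass[aps,pre,onecolumn,amsfonts,amssymb]{revtex4}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Two-Sided Bounds on Transition Rates from Patchwork Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Patchwork sampling confines a Markov chain to each patch of a partition, reverses the direction of time at every attempted exit, and obtains the stationary measure from the mean numbers of attempts. We ask what the fluctuations of these numbers contain.
For every stationary ergodic Markov chain, with or without detailed balance, we show that their long-run means and covariances give an upper and a lower bound on the rate at which the unconfined chain passes between two given patches. No loss of memory at the boundaries is assumed and the runs exchange no data. As in the original method, one must be able to simulate the time-reversed chain.
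For a finite chain with one counter per boundary crossing the two bounds coincide. For any set of counters with finite covariances, their ratio is bounded by the largest of certain numbers measured in the single patches, so that errors do not accumulate from patch to patch. If the exit law of each patch agrees with a memoryless approximation within a factor $1\pm\varepsilon$, $\varepsilon<1/2$, the relative width of the bounds is $O(\varepsilon^2)$ as $\varepsilon\to0$.
Three examples treat patches in a row, Langevin dynamics with inertia, and a pair of chains which shows that the bounds cannot be improved in general. In the appendix we bound the fluctuations of currents in the same way.
\end{abstract}
\maketitle

\section{Introduction}

When two probable regions of a stochastic system are separated by an improbable one, there are two things one would like to know. The first is how the probability is shared between the regions. The second is how often the system passes from one to the other. A single time series answers neither question unless it covers many passages, and this is often out of reach. The second question is usually regarded as the harder one, because the devices that accelerate sampling also alter the dynamics.

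We begin with a brief account of the methods for rates that are closest to ours.

Variational principles give rigorous bounds. For a reversible chain the rate is the conductance of an electrical network. Trial voltages bound it from above by Dirichlet's principle, and trial flows bound it from below by Thomson's principle \cite{DS84}. The upper bound can be evaluated by sampling and is widely used, but it is one-sided and relies on reversibility; see \cite{WD26} for a review and \cite{PLC26} for a recent refinement. The lower bound needs a flow that is conserved at every single state, which is hard to supply in high dimensions. Both principles have been extended to non-reversible processes \cite{GL14,Slowik12,LMS19}. There even the upper bound requires such a flow, or an inner optimization over all functions on the state space.

Milestoning \cite{FE04}, its version with Voronoi cells \cite{VV09a}, and boxed dynamics \cite{GPS09} estimate the rate from independent simulations of small regions. They assume that the process loses memory between the boundaries. Milestoning gives exact mean passage times if the boundaries are level sets of the committor \cite{LLV18}, a function which is normally unknown. One can also fit a local diffusion coefficient to the fluctuations in each region \cite{Hummer05}, which presupposes a reduced diffusive model. Exact methods avoid such assumptions by passing entrance points from one region to the next and iterating \cite{VV09b,BE15}. Their simulations are no longer independent.

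The patchwork method of Kürsten and Behn \cite{KB16} uses independent simulations and is exact for stationary averages, also without detailed balance. In each patch one runs the process until it attempts to leave, rejects that step, continues with the time-reversed process until the next attempt, and so on. The mean numbers of attempts fix the weights of the patches. Kürsten and Behn point out that their simulations deliver stationary distributions and no dynamics. Indeed the mean counts give only the fluxes through the boundaries, and these are compatible with an arbitrarily small rate.

Here we ask whether the dynamics can be read off from the \emph{fluctuations} of the same counts. We show that the variance of the forward counts minus the backward counts is a quadratic form which obeys both a Dirichlet and a Thomson principle for the rate of the unconfined chain. This holds for every stationary ergodic Markov chain and every finite partition. Each principle has only one linear constraint per patch, so any finite set of counters yields an upper and a lower bound. If the covariances are finite, the ratio of the bounds is controlled by the worst single patch, however many patches there are and however rare the transition is. We know of no earlier two-sided bounds of this generality from independent confined simulations. All statements concern exact long-run means and covariances; we do not analyze finite runs.

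Section \ref{sec:attempts} describes the sequence of attempted exits. Section \ref{sec:bounds} proves the two principles and applies them to patches in a row and to Langevin dynamics with inertia. Section \ref{sec:width} estimates the width of the bounds, deduces an error bound for the memoryless approximation, and shows by an example that the bounds are sharp. The appendix deals with currents.

\section{The Sequence of Attempts\label{sec:attempts}}

Let $x_t$, $t\in\mathbb{Z}$, be a stationary ergodic Markov chain on a standard Borel space $X$, with transition kernel $P$ and stationary measure $\Pi$. It may be, for instance, an ergodic discretization of a stochastic differential equation. Let $(X_1,\dots,X_N)$, $N\ge2$, be a measurable partition with $\Pi(X_j)>0$.

A \emph{crossing} is a pair $e=(x,y)$ of states in different patches. The set $E$ of crossings carries the flux measure $\mu(\dd x\,\dd y)=\Pi(\dd x)P(\dd y|x)$. We denote by $E_j^+$ the crossings that leave $X_j$ and by $E_j^-$ those that enter it. Stationarity and ergodicity give
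\begin{align}
 m_j:=\mu(E_j^+)=\mu(E_j^-)>0 .
\end{align}
On $E_j=E_j^+\cup E_j^-$ we define the sign $s=\pm1$ on $E_j^\pm$; the patch to which $s$ refers will be clear from the context. We write
\begin{align}
 \langle\phi,\psi\rangle_j=\int_{E_j}\phi\psi\,\dd\mu,\qquad
 \bar\phi_j=\frac{\langle1,\phi\rangle_j}{2m_j},\qquad
 \dv_j\phi=\langle s,\phi\rangle_j .
\end{align}
Every crossing leaves one patch and enters another. Therefore
\begin{align}
 \sum_{j=1}^N\langle s\phi,\psi\rangle_j=0\qquad\text{for all }\phi,\psi\in L^2(E,\mu).
 \label{eq:cancel}
\end{align}

The successive crossings of $x_t$ are the successive visits of the chain $(x_t,x_{t+1})$ to $E$. They form a Markov chain for which $\mu$ is invariant and ergodic. Let $K(\dd e'|e)$ be the law of the next crossing and $\widetilde K(\dd e'|e)$ the law of the previous one, so that
\begin{align}
 \mu(\dd e)K(\dd e'|e)=\mu(\dd e')\widetilde K(\dd e|e').
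 \label{eq:adjoint}
\end{align}
The kernel $K$ leads from $E_j^-$ to $E_j^+$, and $\widetilde K$ leads from $E_j^+$ to $E_j^-$. The proofs below use only these properties of the \emph{crossing chain} $(E,\mu,K)$.

Now consider the truncated process of Ref.~\cite{KB16} in the patch $X_j$. When the forward process attempts a step from $x\in X_j$ to $y\notin X_j$, we record the crossing $(x,y)\in E_j^+$. When the backward process attempts such a step, we record $(y,x)\in E_j^-$. In both cases the simulation resumes from $x$ in the other direction of time. The records $e_1,e_2,\dots$ thus form a Markov chain on $E_j$, whose kernel $M_j$ equals $\widetilde K$ on $E_j^+$ and $K$ on $E_j^-$. We call it the \emph{attempt chain}. By Eq.~\eqref{eq:adjoint}, and because the sign alternates, the operator $M_j$ on $L^2(E_j,\mu)$ satisfies
\begin{align}
 M_j=M_j^*,\qquad M_j1=1,\qquad M_j(s\psi)=-sM_j\psi .
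 \label{eq:M}
\end{align}
The attempt chain is therefore reversible even if $x_t$ is not. Its square is a multiplicative reversibilization in the sense of Fill \cite{Fill91}.

We start the attempt chain from its stationary law $\mu/2m_j$ and define for $\psi\in L^2(E_j,\mu)$
\begin{align}
 \Gamma_j(\psi):=2m_j\lim_{n\to\infty}\frac1n\Var\sum_{i=1}^n\psi(e_i)
 =\int_{[-1,1]}\frac{1+\lambda}{1-\lambda}\,\omega(\dd\lambda)\ \in[0,\infty].
 \label{eq:Gamma}
\end{align}
Here $\omega$ is the spectral measure of $\psi-\bar\psi_j$ with respect to $M_j$. The second equality is the usual formula for reversible chains \cite{KV86}. It holds because $n^{-1}\sum_{i,k=1}^n\lambda^{|i-k|}$ tends to the integrand, monotonically for $\lambda\ge0$ and uniformly for $\lambda\le0$. If $X$ is finite and the partition is ergodic in the sense of Ref.~\cite{KB16}, the attempt chain is irreducible, and $\Gamma_j$ is finite and can be estimated from one run. We do not assume this.

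The functions with $\Gamma_j(\psi)<\infty$ form a linear space. On it $\Gamma_j$ is a nonnegative quadratic form, and we write $\Gamma_j(\cdot,\cdot)$ for the bilinear form. By Eq.~\eqref{eq:M}, $\Gamma_j(1)=\Gamma_j(s)=0$. For any $w\in L^2(E_j,\mu)$ the function $(I-M_j)w$ has mean zero and finite $\Gamma_j$. If $\Gamma_j(\psi)<\infty$, then $\omega$ has no atom at $1$, so the factor $1-\lambda$ can be cancelled in the spectral integral. This gives
\begin{align}
 \Gamma_j\big(\psi,(I-M_j)w\big)=\big\langle\psi-\bar\psi_j,(I+M_j)w\big\rangle_j .
 \label{eq:key}
\end{align}

\section{Bounds on the Rate\label{sec:bounds}}

The idea is easiest to see in a patch with a left and a right wall. If the patch is hard to traverse, the truncated process hits one wall many times in a row before it reaches the other. The number of attempts at the right wall then fluctuates strongly, and its variance behaves like a resistance. Suppose instead that backward attempts are counted with a minus sign. Consecutive attempts at the same wall now cancel, and only traversals contribute. This variance behaves like a conductance. We shall see that the first overestimates the resistance and the second overestimates the conductance, so that together they enclose the truth.

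Let $A=X_1$ and $B=X_N$. We also use $A$ and $B$ as indices, and call the other patches \emph{inner}. The rate $\nu>0$ is the long-run number of round trips $A\to B\to A$ per time step. The mean time from arrival in $A$ to the next arrival in $B$ lies between $\Pi(A)/\nu$ and $[1-\Pi(B)]/\nu$. It is convenient to subtract two known terms from $1/\nu$ and to study the resistance
\begin{align}
 R:=\frac1\nu-\frac1{2m_A}-\frac1{2m_B}.
\end{align}

No variances will be needed in $A$ and $B$. In these two patches we replace $M_j$ by the kernel that draws the next record from $\mu$ restricted to the opposite sign and normalized. It satisfies Eq.~\eqref{eq:M}, and for it
\begin{align}
 \Gamma_j(\psi)=\min_{a,b\in\mathbb{R}}\|\psi-a-bs\|_j^2,\qquad j=A,B.
 \label{eq:terminal}
\end{align}
For $\phi\in L^2(E,\mu)$ we define the energy and the drop
\begin{align}
 \En(\phi)=\sum_{j=1}^N\Gamma_j(s\phi),\qquad \Delta\phi=\bar\phi_A-\bar\phi_B .
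\end{align}
We call $\theta\in L^2(E,\mu)$ a \emph{unit flow} if $\dv_A\theta=1$, $\dv_B\theta=-1$, and $\dv_j\theta=0$ for inner patches. We call $u\in L^2(E,\mu)$ a \emph{voltage} if $\dv_ju=0$ for all $j$. Under detailed balance, every symmetric function $u(x,y)=u(y,x)$ is a voltage.

Our main result is the following. \emph{For every stationary ergodic Markov chain and every partition as above, there are a unit flow $\theta^*$ and a voltage $u^*$ of finite energy such that all unit flows $\theta$ and all voltages $u$ of finite energy satisfy}
\begin{align}
 \En(\theta)&=R+\En(\theta-\theta^*),\label{eq:thomson}\\
 2\Delta u-\En(u)&=R-\En(u-u^*).\label{eq:dirichlet}
\end{align}
\emph{In particular $R=\min_\theta\En(\theta)=\max_u[2\Delta u-\En(u)]$.}

For the proof we introduce the two committors. Let $h(e)$ be the probability that, among $e$ and the crossings after it, the first one to enter $A$ or $B$ enters $A$. Let $\tilde h(e)$ be the probability that, among $e$ and the crossings before it, the last one to leave $A$ or $B$ leaves $A$. Then
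\begin{align}
 &h=1\text{ on }E_A^-,&&h=0\text{ on }E_B^-,&&h=Kh\text{ on }E_j^-,\notag\\
 &\tilde h=1\text{ on }E_A^+,&&\tilde h=0\text{ on }E_B^+,&&\tilde h=\widetilde K\tilde h\text{ on }E_j^+,
 \label{eq:harmonic}
\end{align}
where $j$ is any inner patch. Each round trip contains one final departure from $A$, one first arrival in $B$, one final departure from $B$, and one first arrival in $A$. The ergodic theorem therefore gives
\begin{align}
 \nu=\int_{E_A^+}(1-h)\,\dd\mu=\int_{E_B^-}\tilde h\,\dd\mu=\int_{E_B^+}h\,\dd\mu=\int_{E_A^-}(1-\tilde h)\,\dd\mu .
 \label{eq:four}
\end{align}
As in the known principles for non-reversible processes \cite{GL14,LMS19}, the optimizers are built from the sum and the difference of the committors,
\begin{align}
 u^*=\frac{h+\tilde h}{2\nu},\qquad \theta^*=\frac{\tilde h-h}{2\nu}.
\end{align}
Put $c_A=1/(4m_A)$, $c_B=-1/(4m_B)$, and $c_j=0$ for inner patches. Define $w_j$ on $E_j$ by
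\begin{align}
 w_j=c_j+\frac1{2\nu}\times\begin{cases}h&\text{on }E_j^+,\\ \tilde h&\text{on }E_j^-.\end{cases}
\end{align}
In an inner patch, Eq.~\eqref{eq:harmonic} shows that $M_jw_j$ equals $\tilde h/2\nu$ on $E_j^+$ and $h/2\nu$ on $E_j^-$. In $A$ and $B$, Eq.~\eqref{eq:four} shows that $M_jw_j$ is constant,
\begin{align}
 M_Aw_A=\frac1{2\nu}-c_A,\qquad M_Bw_B=-c_B .
 \label{eq:Mw}
\end{align}
With the boundary values in Eq.~\eqref{eq:harmonic} we obtain in every patch
\begin{align}
 (I+M_j)w_j=u^*,\qquad (I-M_j)w_j=2c_j-s\theta^* .
 \label{eq:pair}
\end{align}

The range of $I-M_j$ is orthogonal to $1$. Hence $\dv_j\theta^*=4m_jc_j$, and $\theta^*$ is a unit flow. The range of $I+M_j$ is orthogonal to $s$. Hence $u^*$ is a voltage. The mean of $u^*$ on $E_j$ is twice the mean of $M_jw_j$, so Eq.~\eqref{eq:Mw} gives
\begin{align}
 \Delta u^*=\frac1\nu-2c_A+2c_B=R .
 \label{eq:drop}
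\end{align}

Equation \eqref{eq:pair} shows that $\theta^*$ has finite energy. For any $\phi$ of finite energy, Eq.~\eqref{eq:key} yields
\begin{align}
 \Gamma_j(s\phi,s\theta^*)=-\langle s\phi,u^*\rangle_j+\bar u^*_j\dv_j\phi .
\end{align}
When we sum over $j$, the first term drops out by Eq.~\eqref{eq:cancel}. Thus $\En(\theta,\theta^*)=\Delta u^*=R$ for every unit flow $\theta$ of finite energy, including $\theta^*$. Expanding $\En(\theta-\theta^*)$ proves Eq.~\eqref{eq:thomson}.

By Eqs.~\eqref{eq:M} and \eqref{eq:pair} we have $su^*=(I-M_j)(sw_j)$, so $u^*$ has finite energy as well. If $u$ is a voltage of finite energy, $su$ has mean zero in every patch, and Eq.~\eqref{eq:key} yields
\begin{align}
 \Gamma_j(su,su^*)=\langle su,(I+M_j)(sw_j)\rangle_j=\langle u,(I-M_j)w_j\rangle_j
 =4m_jc_j\bar u_j-\langle su,\theta^*\rangle_j .
 \label{eq:cross}
\end{align}
Summing over $j$ gives $\En(u,u^*)=\Delta u$, and in particular $\En(u^*)=R$. Expanding $\En(u-u^*)$ proves Eq.~\eqref{eq:dirichlet}.

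We now restrict the two principles to what a simulation records. Divide $E$, up to a null set, into finitely many \emph{classes} of positive flux, each contained in some $E_j^+\cap E_k^-$. Keep one counter for each class in each of its two patches. The coarsest choice gives the forward and backward counts $n_{kj}$ and $\tilde n_{kj}$ of attempts from $X_j$ into $X_k$ that are used in Ref.~\cite{KB16}. Finer choices also note roughly where the attempt took place. Let $V$ be the space of functions that are constant on classes, and let $Q$ be the orthogonal projection onto $V$. Since $Q$ preserves all divergences, $V$ contains the unit flow $Q\theta^*$. We conclude that
\begin{align}
 R_-:=\sup_{\text{voltages }u\in V}[2\Delta u-\En(u)]\ \le\ R\ \le\ \inf_{\text{unit flows }\theta\in V}\En(\theta)=:R_+ .
 \label{eq:bracket}
\end{align}
Both sides are finite-dimensional quadratic problems. Their constraints and the forms \eqref{eq:terminal} involve only the fluxes of the classes, which patchwork sampling obtains from the mean counts. For $\phi\in V$ and an inner patch, $\Gamma_j(s\phi)$ is $2m_j$ times the variance per attempt of a linear combination of the counters of that patch.

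By Eqs.~\eqref{eq:thomson} and \eqref{eq:dirichlet}, the error of each bound is the squared distance in energy from the true optimizer to the admissible functions in $V$. Refining the classes can only improve the bounds. \emph{If $E$ is finite and every crossing is a class, then $R_-=R=R_+$.} More generally, suppose that the attempt chains have a spectral gap, that is, $\Gamma_j(\psi)\le\tau\|\psi\|_j^2$ for all $j$ and $\psi$. Inserting $Q\theta^*$ and $Qu^*$ gives
\begin{align}
 R_+-R_-\le2\tau\big(\|\theta^*-Q\theta^*\|^2+\|u^*-Qu^*\|^2\big)
\end{align}
with norms in $L^2(E,\mu)$. By martingale convergence this tends to zero along every refining sequence of classes that generates the measurable sets of $E$.

\subsection{Introductory Example}

Suppose that the patches lie in a row, so that crossings occur only between $X_j$ and $X_{j+1}$. The dimension is arbitrary and detailed balance is not required. By stationarity, the flux $\mu_j$ from $X_j$ to $X_{j+1}$ equals the flux back. For an inner patch let
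\begin{align}
 p_j=\frac{\mu_j}{\mu_{j-1}+\mu_j},\qquad
 r_j=\frac1{2\mu_{j-1}}+\frac1{2\mu_j},\qquad
 F_j^\pm=\lim_{n\to\infty}\frac{\Var(n_{j+1,j}\pm\tilde n_{j+1,j})}{n\,p_j(1-p_j)} ,
\end{align}
where the counts are taken after $n$ attempts in $X_j$. Then \emph{the round trip time satisfies}
\begin{align}
 \sum_{j=2}^{N-1}\frac{r_j}{F_j^-}\ \le\ \frac1\nu-\frac1{2\mu_1}-\frac1{2\mu_{N-1}}\ \le\ \sum_{j=2}^{N-1}r_jF_j^+ .
 \label{eq:row}
\end{align}

To see this, let $\chi$ be the indicator of the crossings, in either direction, of the right wall of $X_j$. Since $2m_jp_j(1-p_j)=1/r_j$, we have $\Gamma_j(\chi)=F_j^+/r_j$ and $\Gamma_j(s\chi)=F_j^-/r_j$. Take $\theta=1/(2\mu_j)$ on the crossings from $X_j$ to $X_{j+1}$ and $\theta=-1/(2\mu_j)$ on the opposite ones. This is a unit flow, and $s\theta$ differs by a constant from $r_j\chi$ in an inner patch and from $0$ in $A$ and $B$. Its energy is the right side of Eq.~\eqref{eq:row}. Next take $u=u_j$ on all crossings between $X_j$ and $X_{j+1}$. This is a voltage, and with $d_j=u_{j-1}-u_j$ we find
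\begin{align}
 2\Delta u-\En(u)=\sum_{j=2}^{N-1}\big(2d_j-d_j^2F_j^-/r_j\big).
\end{align}
Maximizing over the $d_j$ gives the left side. A patch with $F_j^-=\infty$ contributes zero.

The functions $\chi-p_j$ and $s(\chi-p_j)$ have mean zero, and by Eq.~\eqref{eq:M} their spectral measures are mirror images. Hence $F_j^+$ and $F_j^-$ are the averages of $(1+\lambda)/(1-\lambda)$ and of its reciprocal under one probability measure. By Jensen's inequality $F_j^+\ge1/F_j^-$, with equality if $\chi-p_j$ is an eigenfunction of $M_j$.

This is the case for a birth and death chain cut into intervals, for example a lattice model of a particle in a double well. There the successive walls that are hit form a two-state Markov chain. Both inequalities in Eq.~\eqref{eq:row} are then equalities. The time to cross the barrier and return is given exactly by the variances of runs each of which stays in one interval.

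\subsection{High-dimensional Example}

An important case in which the reversed process is available is the Langevin equation with inertia,
\begin{align}
 \dd q=v\,\dd t,\qquad \dd v=-\nabla U(q)\,\dd t-\gamma v\,\dd t+\sqrt{2\gamma/\beta}\,\dd W ,
\end{align}
with $q,v\in\mathbb{R}^d$ and $\gamma,\beta>0$. Assume that $U$ is smooth, tends to infinity as $|q|\to\infty$, and that $(1+|\nabla U|)e^{-\beta U}$ is integrable. Cut the position space into slabs by finitely many hyperplanes $q_1=\text{const}$, on each of which $e^{-\beta U}$ is integrable.

Lelièvre, Ramil and Reygner prove two facts about the successive points $(q,v)$ at which the hyperplanes are crossed (\cite{LRR}, Theorem 2.8 and Proposition 2.9, applied to the union of every second slab). First, these points form a positive Harris recurrent chain whose invariant measure $\mu$ has density proportional to $|v_1|e^{-\beta(U(q)+|v|^2/2)}$. Second, the time reversal of this chain is the same chain conjugated by $v\mapsto-v$. So we have a crossing chain as in Sec.~\ref{sec:attempts}, without any discretization of time.

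Its attempt chain is generated by running the dynamics in one slab and reversing the whole velocity vector at every collision with a wall. Let $\chi_i=1$ if the $i$-th collision is with the right wall and $\chi_i=0$ otherwise. Then
\begin{align}
 F_j^\pm=\lim_{n\to\infty}\frac{\Var\sum_{i=1}^n(\pm1)^i\chi_i}{n\,p_j(1-p_j)},\qquad
 \frac{\mu_j}{\mu_{j-1}}=\frac{p_j}{1-p_j},
\end{align}
where $p_j$ is the mean of $\chi_i$. Multiplied by $\mu_k$, Eq.~\eqref{eq:row} contains only ratios of fluxes. It therefore encloses the transmission coefficient $\nu/\mu_k$, the number of passages from $A$ to $B$ per rightward crossing of the $k$-th hyperplane. This holds for any friction, temperature and dimension, and uses only the left-right sequence of collisions in each inner slab.

\section{Width of the Bounds\label{sec:width}}

A gap between $R_-$ and $R_+$ remains because the counters do not see where, within a class, a crossing takes place. This hidden information can be handed on from patch to patch. Since a small rate is a product of many local factors, one might fear that the uncertainty grows exponentially with their number. However, Eq.~\eqref{eq:bracket} expresses the resistance through sums of nonnegative local terms, and relative errors in such sums do not accumulate. We make this precise in two ways, first with measured quantities and then with a hypothesis on the dynamics.

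Let $V_j$ be the space of restrictions of $V$ to $E_j$, and assume that $\Gamma_j$ is finite on $V_j$. Then $\Gamma_j(\psi)=\langle\psi,C_j\psi\rangle_j$ with a nonnegative self-adjoint operator $C_j$ on $V_j$ that annihilates the functions $1$ and $s$. For an inner patch, $C_j$ is the covariance matrix of the counters with each row divided by the mean of its counter, in the limit of many attempts. It is determined by the run in $X_j$ alone. Let $S$ denote multiplication by $s$, and put
\begin{align}
 \kappa_j=\big\|C_j^{1/2}SC_j^{1/2}\big\|^2,\qquad \kappa=\max\{1,\kappa_2,\dots,\kappa_{N-1}\}.
\end{align}
Thus $\kappa_j$ is the squared spectral radius of $SC_j$. We claim that \emph{whenever the covariances are finite,}
\begin{align}
 R_+\le\kappa R_- .
 \label{eq:kappa}
\end{align}
A similar comparison of a coarse-grained quadratic form with its dual is used in the homogenization of non-symmetric operators \cite{CG94,AK24}.

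To prove Eq.~\eqref{eq:kappa}, let $\theta\in V$ be a unit flow of least energy. There are Lagrange multipliers $\ell_j$ such that
\begin{align}
 \sum_j\langle s\phi,C_j(s\theta)\rangle_j=\sum_j\ell_j\dv_j\phi\qquad\text{for all }\phi\in V .
 \label{eq:lagrange}
\end{align}
Consider the functions $\ell_j-C_j(s\theta)\in V_j$. Taking for $\phi$ the indicator of a class shows that the two functions defined on that class agree there. So they are the restrictions of a single $u\in V$. Since the range of $C_j$ is orthogonal to $s$ and to $1$, the function $u$ is a voltage and $\bar u_j=\ell_j$. Taking $\phi=\theta$ in Eq.~\eqref{eq:lagrange} gives $\Delta u=\ell_A-\ell_B=R_+$. Moreover
\begin{align}
 \Gamma_j(su)=\big\|C_j^{1/2}SC_j(s\theta)\big\|_j^2\le\kappa_j\big\|C_j^{1/2}(s\theta)\big\|_j^2=\kappa_j\Gamma_j(s\theta).
\end{align}
In $A$ and $B$ the operator $C_j$ is an orthogonal projection by Eq.~\eqref{eq:terminal}, so $\kappa_j\le1$ there. Hence $\En(u)\le\kappa R_+$. The voltage $u/\kappa$ now gives $R_-\ge2R_+/\kappa-R_+/\kappa$, which is Eq.~\eqref{eq:kappa}.

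Next we compare with the memoryless approximation, which is in the spirit of milestoning. It replaces $K$ by $K^0=QKQ$. That is, the next class is chosen with the stationary class-to-class probabilities, and the crossing within that class is drawn afresh from $\mu$. This is again an ergodic crossing chain with flux $\mu$. Its attempt operators are $M_j^0=QM_jQ$, and we denote its forms and its resistance by $\Gamma_j^0$, $\En^0$ and $R_0$. Its committors are constant on classes. Therefore both problems in Eq.~\eqref{eq:bracket} have the value $R_0$ when $\En$ is replaced by $\En^0$.

We measure the memory by two numbers $\varrho<1$ and $\varepsilon\ge0$ such that in every inner patch
\begin{align}
 \langle g',M_jg'\rangle_j&\le\varrho\|g'\|_j^2&&\text{for }g'\perp V_j,\label{eq:mem1}\\
 \|(I-Q)M_jg\|_j^2&\le\varepsilon^2\big(\|g\|_j^2-\|M_j^0g\|_j^2\big)&&\text{for }g\in V_j .\label{eq:mem2}
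\end{align}
The first condition limits how long hidden information survives. The second limits its influence on the next class. We show that \emph{$R_-\le R_0\le R_+$ always holds, and that if $\eta:=\varepsilon^2/(1-\varrho)<1/2$, then}
\begin{align}
 (1-2\eta)R_0\ \le\ R_-\ \le\ R\ \le\ R_+\ \le\ \frac{R_0}{1-2\eta}.
 \label{eq:eta}
\end{align}

Fix an inner patch, drop its index, and let $\psi\in V_j$ have mean zero. By Eq.~\eqref{eq:Gamma} and the spectral theorem,
\begin{align}
 \Gamma(\psi)+\|\psi\|^2=2\sup_{f\in L^2}\big[2\langle\psi,f\rangle-\langle f,(I-M)f\rangle\big].
 \label{eq:sup}
\end{align}
Restricting $f$ to $V_j$ gives the same expression for $\Gamma^0$. Hence $\En\ge\En^0$ on $V$, which proves $R_-\le R_0\le R_+$.

For the converse write $f=g+g'$ with $g\in V_j$ and $g'\perp V_j$. By Eq.~\eqref{eq:mem1}, then minimizing over $\|g'\|$ and using Eq.~\eqref{eq:mem2},
\begin{align}
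 \langle f,(I-M)f\rangle&\ge\langle g,(I-M^0)g\rangle-2\|(I-Q)Mg\|\,\|g'\|+(1-\varrho)\|g'\|^2\notag\\
 &\ge\big\langle g,(I-M^0)\big[I-\eta(I+M^0)\big]g\big\rangle .
\end{align}
We insert this in Eq.~\eqref{eq:sup} and expand $\psi$ in eigenvectors of $M^0$ on $V_j$. If $\psi$ has a component with eigenvalue $1$, then $\Gamma^0(\psi)=\infty$ and there is nothing to estimate. Otherwise $\Gamma(\psi)$ is at most the sum of the squared components multiplied by
\begin{align}
 \frac2{(1-\lambda)[1-\eta(1+\lambda)]}-1
 =\frac{1+\lambda}{1-\lambda}\Big[1+\frac{2\eta}{1-\eta(1+\lambda)}\Big]
 \le\frac{1+\lambda}{1-\lambda}\cdot\frac1{1-2\eta}.
\end{align}
The forms in $A$ and $B$ are the same for both chains, so $\En\le\En^0/(1-2\eta)$ on $V$. Now insert in Eq.~\eqref{eq:bracket} the optimal flow of the memoryless chain, and its optimal voltage multiplied by $1-2\eta$. This proves Eq.~\eqref{eq:eta}.

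There is a simple sufficient condition. Suppose that for every crossing $e$ that enters an inner patch
\begin{align}
 K(\dd e'|e)=[1+\zeta(e,e')]K^0(\dd e'|e),\qquad|\zeta|\le\varepsilon<1/2 .
 \label{eq:doeblin}
\end{align}
By Eq.~\eqref{eq:adjoint} a relation of the same form holds between $M_j$ and $M_j^0$ on all of $E_j$. For $g'\perp V_j$ we have $M_j^0g'=0$ and hence $|M_jg'|\le\varepsilon M_j^0|g'|$. This gives Eq.~\eqref{eq:mem1} with $\varrho=\varepsilon$. For $g\in V_j$ we have
\begin{align}
 (I-Q)M_jg(e)=\int\zeta(e,e')\big[g(e')-M_j^0g(e)\big]M_j^0(\dd e'|e),
\end{align}
and the Cauchy-Schwarz inequality gives Eq.~\eqref{eq:mem2}. Thus \emph{under condition \eqref{eq:doeblin}, Eq.~\eqref{eq:eta} holds with $\eta=\varepsilon^2/(1-\varepsilon)$.} The error is of second order in $\varepsilon$. For example, deviations of up to $10\%$ in every exit law change the rate by less than $2.3\%$, for any number of patches and any height of the barrier.

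\subsection{Example}

We finally show that the gap in Eq.~\eqref{eq:row} reflects information which the counters do not contain. Let $F^+$ and $F^-$ be any positive numbers with $F^+F^-\ge1$. There are $b_1,b_2>0$ such that
\begin{align}
 F^+=\frac{b_1+b_2}2,\qquad F^-=\frac12\Big(\frac1{b_1}+\frac1{b_2}\Big).
 \label{eq:b}
\end{align}
Put $t_l=1/(1+b_l)$ for $l=1,2$.

Take a row of $L$ inner patches, $L$ even, with two lanes running through it. In each patch, each lane has an entrance state and an exit state at either wall. From an entrance state the chain moves to an exit state of the same lane, at the opposite wall with probability $t$ and at the same wall with probability $1-t$. From an exit state it moves to the facing entrance state of the same lane in the neighboring patch, or to $A$ or $B$ at the ends. The patches $A$ and $B$ are single states, from which either lane is entered with probability $1/2$. The stationary measure is uniform on the inner states and twice as large on $A$ and $B$. All fluxes $\mu_j$ have the same value $\mu_1$.

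In every inner patch one lane has $t=t_1$ and the other has $t=t_2$. In chain I the first lane always has $t_1$. In chain II the roles of the lanes alternate from patch to patch. The truncated processes of the two chains differ only in the names of the lanes. Hence the whole time series of the counts $n_{kj}$ and $\tilde n_{kj}$ has the same law for both.

Within a lane with $t=t_l$, the function $\chi-1/2$ is an eigenfunction of $M_j$ with eigenvalue $\lambda=1-2t_l$, and $(1+\lambda)/(1-\lambda)=b_l$. So $F_j^\pm=F^\pm$ for both chains, and Eq.~\eqref{eq:row} reads
\begin{align}
 1+\frac L{F^-}\le\frac{\mu_1}\nu\le1+LF^+ .
\end{align}
For a single lane Eq.~\eqref{eq:row} is an equality. It says that the lane is traversed with probability $1/(1+\sum b)$, the sum running over its patches, which is Landauer's rule for scatterers in series \cite{Landauer70}. Consequently
\begin{align}
 \frac{\mu_1}{\nu_{\rm I}}=2\Big(\frac1{1+Lb_1}+\frac1{1+Lb_2}\Big)^{-1}=\frac L{F^-}+O(1),\qquad
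 \frac{\mu_1}{\nu_{\rm II}}=1+LF^+ .
\end{align}
\emph{Chain II attains one bound exactly, and chain I attains the other up to a relative error $O(1/L)$, although their counts have the same law.}

The example also shows why the variances are needed. The mean counts do not depend on $t_1$ and $t_2$ at all. The memoryless approximation sees only $(t_1+t_2)/2$, and predicts a rate that stays positive as $t_2\to0$, whereas $\nu_{\rm II}\to0$. The divergence of $F^+$ signals this failure.

As it stands, the partition is not ergodic in the sense of Ref.~\cite{KB16}. It becomes so if each step is replaced, with a small probability $\delta$, by a jump to a uniformly chosen state of the current patch. This preserves the stationary measure and the equality in law of the counts. The rates are continuous at $\delta=0$. So are the $F_j^\pm$, because they involve only functions that are odd under the left-right reflection of the patch, and on these $M_j$ has the eigenvalues $\pm(1-2t_l)\ne1$ at $\delta=0$.

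\section{Conclusion}

Reversing time at every attempted exit was introduced to preserve the stationary measure in a patch. It has a second effect: the sequence of attempts becomes a reversible Markov chain with an alternating sign. We have used this to show that one quadratic form, the variance of the signed counts, bounds the transition rate of any stationary ergodic Markov chain from both sides. The only addition to patchwork sampling is to record the covariances of the counters.

For finite chains with fully resolved counters the bounds are exact. For coarser counters with finite covariances, their ratio is controlled by numbers $\kappa_j$ that are measured separately in each patch. The bounds always contain the memoryless estimate, and under a condition of weak memory they show that its relative error is of second order, uniformly in the number of patches. For patches in a row they are sharp in the sense of the last example.

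Two limitations remain. The time-reversed process must be available, as it is for reversible chains and for equilibrium Langevin dynamics. Furthermore the covariances have to be estimated from finite runs, which requires each truncated process to mix within the simulation time.

\appendix
\section{Fluctuations of Currents}

The same argument bounds the fluctuations of any sum over the crossings of the unconfined chain, for instance a centered winding number on a circle. In this appendix no patch is singled out, and all $\Gamma_j$ are given by the true attempt chains. Scalar products without an index are taken in $L^2(E,\mu)$.

Let $f\in L^2(E,\mu)$ have mean zero, and assume that $g=f+Kg$ and $\tilde g=f+\widetilde K\tilde g$ have solutions in $L^2(E,\mu)$. This is automatic if $E$ is finite. Let $\sigma^2(f)$ be $\mu(E)$ times the asymptotic variance per crossing of the sum of $f$ along the unconfined chain. We claim that
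\begin{align}
 \sigma^2(f)=\max_{u}\Big[2\langle f,u\rangle-\frac12\En(u)\Big]=\min_\theta\frac12\sum_j\Gamma_j(f+s\theta),
 \label{eq:current}
\end{align}
where $u$ runs over the voltages, and $\theta$ over the functions in $L^2(E,\mu)$ with $\langle1,f+s\theta\rangle_j=0$ for all $j$.

Put $u_f=g+\tilde g-f$ and $\theta_f=g-\tilde g$. The martingale decomposition of the sum gives $\sigma^2(f)=\|g\|^2-\|Kg\|^2=\langle f,2g-f\rangle$. By Eq.~\eqref{eq:adjoint} we have $\langle f,g\rangle=\langle f,\tilde g\rangle$, so $\sigma^2(f)=\langle f,u_f\rangle$. Let $w_j=g$ on $E_j^+$ and $w_j=\tilde g$ on $E_j^-$. Then
\begin{align}
 (I+M_j)w_j=u_f,\qquad(I-M_j)w_j=f+s\theta_f ,
\end{align}
which shows that $u_f$ and $\theta_f$ are admissible. As in Eq.~\eqref{eq:cross}, every voltage $u$ of finite energy satisfies $\En(u,u_f)=\sum_j\langle u,f+s\theta_f\rangle_j=2\langle f,u\rangle$. Hence
\begin{align}
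 2\langle f,u\rangle-\tfrac12\En(u)=\sigma^2(f)-\tfrac12\En(u-u_f).
\end{align}
For every admissible $\theta$ for which the sum in Eq.~\eqref{eq:current} is finite, Eqs.~\eqref{eq:key} and \eqref{eq:cancel} give $\sum_j\Gamma_j(f+s\theta,f+s\theta_f)=\sum_j\langle f+s\theta,u_f\rangle_j=2\sigma^2(f)$. Hence
\begin{align}
 \tfrac12\sum_j\Gamma_j(f+s\theta)=\sigma^2(f)+\tfrac12\En(\theta-\theta_f),
\end{align}
and Eq.~\eqref{eq:current} follows.

If $f$ is constant on classes, restricting $u$ and $\theta$ to $V$ gives two bounds that are again computed from the counters. The first equality in Eq.~\eqref{eq:current} also explains the role of $\En$. On the space of voltages, $\En/2$ is the inverse, in the sense of quadratic forms, of the covariance of the crossing counts of the unconfined chain.

\end{document}
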